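\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}
\title{Sharp Worst-Case Limits of Removing Rician Noise with Black-Box Lipschitz Gaussian Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Magnitude MR images carry Rician noise, whereas most deep denoisers are built for Gaussian noise. The converged deep framework of Liu \emph{et al.} bridges the two with a cascade of two Gaussian denoising stages. We determine how far any design of this kind can go in the worst case. Suppose that the Rician level $\sigma$ is known and that a method makes $K$ adaptive calls to a black-box denoiser. It is promised only that the denoiser is $L$-Lipschitz, $L\ge1$, and restores the unknown image with root-mean-square error at most $\varepsilon>0$ under Gaussian noise of level up to $\tau\ge\sigma$. Up to absolute constants, the minimax Rician error is
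\[
\min\Big\{\sigma,\ \varepsilon+\sqrt{\varepsilon\ell}+(L-1)\ell+\frac{\ell}{K}\Big\},\qquad \ell=\frac{\sigma}{\sqrt{\log(e\tau/\sigma)}}.
\]
An explicit method attains this error from the full magnitude image, for every image size. The lower bound holds for sufficiently large images and allows a number of calls exponential in the number of pixels. It persists when the first stage of the cascade is exact.
\end{abstract}
\begin{IEEEkeywords}
MRI reconstruction, Rician noise, Plug-and-play denoising, Minimax error, Query lower bound
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{agnetic} Resonance Imaging (MRI) records complex data with Gaussian noise, but the image that is read is usually a magnitude. Its noise is Rician, with a mean and a shape that depend on the unknown intensity~\cite{gudbjartsson}. Strong denoisers are mostly developed for additive Gaussian noise, so there is good reason to reuse them.

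Conventional approaches transform the magnitudes, apply a Gaussian denoiser, and undo the transform~\cite{foi}. Plug-and-play methods call the denoiser repeatedly~\cite{pnp,wei}. Liu \emph{et al.}~\cite{liu} propose another design within their framework for compressed sensing MRI (CS-MRI). Writing $\bz^2=(\bx+\bn_1)^2+\bn_2^2$, they use one network to remove $\bn_2^2$, take a square root, and use a second network to remove $\bn_1$. Both are described as trained with Gaussian noise.\footnote{The experimental section of~\cite{liu} also mentions training data with Rician noise. We study the Gaussian design in its Section IV-B. A network with its own accuracy guarantee under Rician noise lies outside our model.} The result then passes through a further denoiser, an optimality check and a sparsity step.

The theory in~\cite{liu} concerns convergence to a critical point of an energy. It does not say how much of the Gaussian accuracy survives the conversion. Nor does it say whether a better first stage, more stages or different modules would preserve more.

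We answer these questions for denoisers that are specified by their Gaussian accuracy and their Lipschitz constant. The Rician level is known, and the denoiser handles Gaussian noise at least that strong. Our contributions are the following.
\begin{itemize}
\item We construct a randomized fidelity module whose output has exactly Gaussian noise at the true image and which contracts errors in mean square. Given the full magnitude image, it leads to the error bound in the abstract.
\item We prove a matching lower bound for large images. It covers all adaptive randomized methods, with unlimited computation and up to exponentially many calls. The dependence on $\varepsilon$, $\tau$, $L$ and $K$ is therefore sharp simultaneously.
\item We show that an exact first stage improves this minimax error by at most a constant factor. The lower bound also applies to under-sampled data.
\end{itemize}
These are worst-case statements. The hard denoisers are constructed for the proof, and we make no claim that a particular trained network behaves like them.

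\section{Related Work}
This section reviews Rician denoising and the two lines of theory on which our proofs draw.

\subsection{Rician noise removal}
Foi~\cite{foi} optimizes variance-stabilizing transforms for use with Gaussian denoisers. Koay \emph{et al.}~\cite{koay} convert magnitudes into Gaussian variables by applying the Rician distribution function at an estimated intensity. The coarse branch of our fidelity module is a randomized form of their idea. Plug-and-play theory gives convergence under Lipschitz assumptions~\cite{ryu}, convergent schemes for Rician noise~\cite{wei}, and recovery bounds for linear measurements~\cite{kamilov}. We know of no earlier matching bounds on the Rician error attainable from a black-box Gaussian denoiser.

\subsection{Reductions between noise models}
Lou \emph{et al.}~\cite{lou} transform Laplace, Erlang and uniform location models into approximately Gaussian ones and apply this to denoising. Rician noise is not a location model. The mean of a statistic is a smooth even function of the intensity $x$, so it can only approximate $|x|$. The same obstruction produces logarithmic rates for estimating $L_1$ norms in the work of Lepski \emph{et al.}~\cite{lepski} and Cai and Low~\cite{cai}. We borrow their two devices, unbiased estimation of a smooth approximation and a signed measure that noise nearly erases. Here the measure must also be almost perfectly correlated with the intensity, which is what resolves the dependence on $L-1$.

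\subsection{Lower bounds for learned priors}
Gupta \emph{et al.}~\cite{gupta} show, assuming one-way functions, that accurate Gaussian scores do not permit efficient posterior sampling from linear measurements. Xun and Price~\cite{xun} bound the number of score queries needed for sampling by comparing a planted oracle with a null one. We use a comparison of this type, together with the classical device of an oracle that reveals one block per query~\cite{nemirovski}. Our bound concerns estimation under pixelwise noise and needs no complexity assumption.

\section{Method}
We first formulate the problem, then describe the reconstruction process, and finally state the bounds.

\subsection{Problem formulation}
An image $\bx\in[0,\infty)^N$ is observed as
\begin{equation}
\bz=\sqrt{(\bx+\bn_1)^2+\bn_2^2},
\end{equation}
where operations are pixelwise and all noise entries are independent $\mathcal N(0,\sigma^2)$. Norms of images are normalized. For a set $I$ of pixels,
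\[
\langle\bu,\bv\rangle_I=\frac1{|I|}\sum_{i\in I}u_iv_i,\qquad \|\bu\|_I^2=\langle\bu,\bu\rangle_I,
\]
and we omit $I$ when it contains all pixels. The letters $g$ and $\bg$ denote standard Gaussian variables and vectors. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Fix $\tau\ge\sigma>0$, $\varepsilon>0$ and $L\ge1$. An image $\bx$ and a denoiser $\D:\mathbb R^N\to\mathbb R^N$ form an \emph{admissible pair} if
\begin{equation}\label{eq:adm}
\|\D(\bu)-\D(\bu')\|\le L\|\bu-\bu'\|\ \ \text{for all }\bu,\bu',\qquad
\sup_{0\le t\le\tau}\E\|\D(\bx+t\bg)-\bx\|^2\le\varepsilon^2.
\end{equation}
A \emph{$K$-call method} is a measurable randomized procedure that receives $\bz$ and $(\sigma,\tau,\varepsilon,L)$. It evaluates $\D$ exactly at no more than $K$ adaptively chosen points and returns $\hat\bx$. It has no other access to $\D$. We study
\begin{equation}
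\mathcal E=\inf_{K\text{-call methods}}\ \ \sup_{(\bx,\D)\text{ admissible}}\big(\E\|\hat\bx-\bx\|^2\big)^{1/2}
\end{equation}
and compare it with
\begin{equation}\label{eq:R}
R=\min\Big\{\sigma,\ \varepsilon+\sqrt{\varepsilon\ell}+(L-1)\ell+\frac\ell K\Big\},\qquad \ell=\frac{\sigma}{\sqrt{\log(e\tau/\sigma)}}.
\end{equation}
By rescaling, we take $\sigma=1$ in the algorithm, in Propositions~\ref{prop:init}--\ref{prop:key} and in all proofs. Then $\tau\ge1$ and $\ell\le1$.

\subsection{Reconstruction process}
Let $B=1/(\sqrt2\,\ell)$, and let $J_0,J_1$ be the Bessel functions of the first kind.

\textbf{Initialization module:} The first call is made at $h_1(\bz)+\tau\bg$, where
\begin{equation}
h_1(z)=\int_0^B\frac{1-e^{\omega^2/2}J_0(\omega z)}{\omega^2}\,d\omega .
\end{equation}
This transform reduces the bias to $O(\ell)$ at the price of extra variance, which the denoiser can absorb.

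\textbf{Fidelity module:} At each pixel, this module combines the observation $z$ with a current estimate $a\ge0$. It has two branches. The \emph{coarse branch} is
\begin{equation}
\F_c(a)=a+\Gamma(a,z+g)+\sqrt{\tau^2-1}\,g',\qquad
\Gamma(a,t)=\Phi^{-1}\Big(\Pr\Big\{\sqrt{(a+g_1)^2+g_2^2}+g_3\le t\Big\}\Big),
\end{equation}
where all Gaussian variables are independent. It contracts errors at bright pixels.

The \emph{fine branch} handles dark pixels. For $|r|\le1/2$, let $Q(\cdot,r)$ be the quantile function of the density $\varphi(t)(1+r\operatorname{sgn}t)$. With small absolute constants $B_0,\theta>0$, fixed in the proof of Proposition~\ref{prop:fid}, put
\[
h_2(z)=-\int_{B_0}^B\frac{e^{\omega^2/2}J_0(\omega z)}{\omega^2}\,d\omega,\qquad
H(a)=-\int_{B_0}^B\frac{J_0(\omega a)}{\omega^2}\,d\omega .
\]
For $U$ uniform on $(0,1)$, define
\begin{equation}
\F_f(a)=a+\tau\,Q\Big(U,\ \frac{\theta\,(h_2(z)-H(a))}{\tau}\Big).
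\end{equation}
The module $\F$ selects one branch by a fair coin. The coin and $g,g',U$ are its \emph{auxiliary variables}. They are drawn afresh for every pixel and iteration. Algorithm~\ref{alg} gives the full process, with $[\cdot]_+$ denoting the positive part.

\begin{algorithm}[t]
\caption{Rician denoising with a Gaussian denoiser}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bz$, $\tau$, $K$ and access to $\D$.
\STATE $\bx^1=[\D(h_1(\bz)+\tau\bg)]_+$
\FOR{$k=1,\dots,K-1$}
\STATE $\bx^{k+1}=[\D(\F(\bx^k))]_+$, with fresh auxiliary variables
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical investigations}
All proofs are in the supplemental materials. The first two propositions describe the modules.

\begin{proposition}\label{prop:init}
Let $(\bx,\D)$ be admissible and let $\mathbf b$ be deterministic. Let $\boldsymbol\xi$ be independent of $\bg$, with independent entries satisfying $\E e^{t\xi_i}\le e^{M^2t^2/2}$ for all real $t$. Then
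\begin{equation}\label{eq:onecall}
\big(\E\|\D(\bx+\mathbf b+\boldsymbol\xi+\tau\bg)-\bx\|^2\big)^{1/2}\le\varepsilon+L\big(\|\mathbf b\|+\sqrt2M^2/\tau\big).
\end{equation}
In particular, $(\E\|\bx^1-\bx\|^2)^{1/2}\le\varepsilon+13L\ell$.
\end{proposition}

\begin{proposition}\label{prop:fid}
If $z$ is a Rician observation of $x\ge0$, then $\F(x)\sim\mathcal N(x,\tau^2)$. Moreover, there is an absolute constant $c_1\in(0,1)$ such that, for all fixed $z,a,x\ge0$,
\begin{equation}\label{eq:contract}
\E|\F(a)-\F(x)|^2\le|a-x|^2\big(1-c_1\min\{|a-x|/\ell,1\}\big).
\end{equation}
Here both evaluations use the same auxiliary variables, and the expectation is over these variables.
\end{proposition}

\begin{remark}
Inequality~\eqref{eq:contract} holds for every value of $z$. The iteration can therefore reuse one noisy image, although its estimates depend on the noise.
\end{remark}

The lower bound rests on a \emph{key} $\Psi$ that is correlated with an intensity $X$ but is almost unpredictable from its noisy magnitude. For a bounded random pair $(X,\Psi)$ and an independent $g$, define
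\begin{equation}\label{eq:leak}
\begin{gathered}
Y=|X+g|,\qquad m(y)=\E[\Psi\mid Y=y],\qquad \gamma=\E[\Psi X],\\
\lambda=10\tau\Big(\E\big[Y|m(Y)|\big]+2\sup_{y\ge0}e^{-y^2/2}|m(y)|\Big).
\end{gathered}
\end{equation}
An input with Gaussian noise has inner product about $\gamma$ with the key. The number $\lambda$ will bound the inner product that can be produced from magnitudes.

\begin{proposition}\label{prop:key}
There are absolute constants $c_0\in(0,1/4]$ and $C_0\ge1$ with the following property. For every $\tau\ge1$ and $0<s\le c_0$, there is a bounded pair $(X,\Psi)$ with $0\le X\le3\tau$ and $\E\Psi=0$ such that
\begin{equation}\label{eq:key}
\E\Var(X\mid Y)\ge\frac{s^2}{32},\qquad \Var X\le C_0^2s^2,\qquad
\sqrt{\Var X\;\E\Psi^2}<\Big(1+\frac{C_0s}{\ell}\Big)(\gamma-\lambda).
\end{equation}
\end{proposition}

\begin{theorem}\label{thm}
There are absolute constants $c,C>0$ such that the following hold for all $\tau\ge\sigma>0$, $\varepsilon>0$ and $L\ge1$.
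\begin{itemize}
\item For all $N,K\ge1$, we have $\mathcal E\le CR$. This is attained by returning $\bz$, $\bx^1$ or $\bx^K$, with the choice depending only on the parameters.
\item There are $\kappa>0$ and $N_0$, depending only on $\tau/\sigma$, $\varepsilon/\sigma$ and $L$, such that $\mathcal E\ge cR$ whenever $N\ge N_0$ and $1\le K\le e^{\kappa N}$. This remains true if $\bx\in[0,3\tau]^N$ and the method also receives $|\bx+\bn_1|$ and $\bn_2$.
\end{itemize}
\end{theorem}

\begin{remark}
In the range of the lower bound, the theorem has three consequences for the worst-case error.
\begin{itemize}
\item A one-call method, such as variance stabilization, has error at least $c\ell$, even when $L=1$ and $\varepsilon$ is tiny.
\item For $L=1$ and $\varepsilon\le\ell$, the best order is $\sqrt{\varepsilon\ell}$, and reaching it takes $\Theta(\sqrt{\ell/\varepsilon})$ calls. When $\tau=\sigma$, half of the Gaussian gain $20\log_{10}(\sigma/\varepsilon)$ dB survives, up to an additive constant.
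\item For $L>1$, a floor of order $\min\{\sigma,(L-1)\ell\}$ remains however small $\varepsilon$ is. An error $\delta<c\sigma$ requires $\log(e\tau/\sigma)\ge c^2(L-1)^2\sigma^2/\delta^2$.
\end{itemize}
\end{remark}

\begin{remark}
The logarithmic floor does not occur for independent, centered, additive sub-Gaussian noise of level $\sigma$. In that case~\eqref{eq:onecall} gives error $\varepsilon+\sqrt2L\sigma^2/\tau$ with a single call.
\end{remark}

\section{Extensions to practical scenarios}
We apply the lower bound to the cascade of~\cite{liu}, and then to denoisers that serve many images.

\subsection{Extension 1: Two-stage denoising and under-sampled data}
An exact first stage returns $(\bx+\bn_1)^2$. Theorem~\ref{thm} already grants this information in its lower bound, while its upper bound uses only $\bz$. For large images, exact removal of $\bn_2^2$ therefore changes the minimax error by at most a constant factor.

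The Rician model of~\cite{liu} observes $\mathbf{PFz}$, where $\mathbf F$ is the Fourier transform and $\mathbf P$ is a sampling mask. These data can be computed from $\bz$, so the lower bound holds for every mask. Closed-form fidelity steps, optimality checks and proximal steps are free computations in our model. Several networks that are each promised only to satisfy~\eqref{eq:adm} give no advantage, since all of them may equal the hard denoiser.

We do not claim the upper bound for under-sampled data. Also, the hard images are not required to be wavelet-sparse, so an additional sparsity assumption may permit a smaller error.

\subsection{Extension 2: One denoiser for a large image class}
Condition~\eqref{eq:adm} asks for accuracy on a single image. The part of the lower bound that does not depend on $K$ persists for a denoiser that is accurate on exponentially many well-separated images. Let $R_\infty$ be~\eqref{eq:R} without the term $\ell/K$.

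\begin{proposition}\label{prop:class}
There is an absolute constant $c>0$ such that, for all parameters as in Theorem~\ref{thm}, there are $\kappa>0$ and $N_0$ with the following property. For $N\ge N_0$ and any method with at most $e^{\kappa N}$ calls, there exist $\lceil e^{\kappa N}\rceil$ images and one denoiser that is admissible with each of them. The images have pairwise distances at least $cR_\infty$, and the mean squared error of the method, averaged over them, is at least $c^2R_\infty^2$.
\end{proposition}

\section{Conclusion}
For large images and a known noise level, we have determined up to absolute constants the worst-case Rician error attainable from the accuracy and Lipschitz constant of a black-box Gaussian denoiser. Additional stages reduce one term of this error, at the rate $1/K$. The other terms survive exponentially many calls and an exact first stage. A better guarantee must use further information, such as training under Rician noise or additional structure of the denoiser or the images. The exact constants and a matching theory for under-sampled data remain open.

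\section*{Supplemental Materials}
Below, $C$ denotes an absolute constant that may change from line to line.

\subsection*{Standard facts}
For a Borel set $A\subset\mathbb R^d$, write $\Upsilon(A)=\Phi^{-1}(\Pr\{\bg\in A\})$. Facts a)--d) use the ordinary Euclidean norm $|\cdot|$.
\begin{itemize}
\item[a)] Ehrhard's inequality~\cite{ehrhard}: for convex $A,A'$ and $0\le t\le1$, $\Upsilon(tA+(1-t)A')\ge t\Upsilon(A)+(1-t)\Upsilon(A')$.
\item[b)] By the Neyman--Pearson lemma, $\Upsilon(A+v)\le\Upsilon(A)+|v|$.
\item[c)] Gaussian concentration and isoperimetry~\cite{ledoux}: if $F$ is $M$-Lipschitz, then $\E e^{t(F(\bg)-\E F(\bg))}\le e^{M^2t^2/2}$. If also $\Pr\{F(\bg)\le a\}\ge1/2$, then $\Pr\{F(\bg)\le a+Mt\}\ge\Phi(t)$ for $t\ge0$.
\item[d)] Talagrand's inequality~\cite{talagrand}: the Wasserstein distance of a law $P$ from $P_0=\mathcal N(0,\tau^2)$ satisfies $W_2^2(P,P_0)\le2\tau^2\,\mathrm{KL}(P\|P_0)$.
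\end{itemize}

For $v\in\mathbb R^2$, $J_0(\omega|v|)$ is the average of $e^{i\omega v\cdot u}$ over unit vectors $u$. Hence a Rician observation $z$ of $x$ satisfies
\begin{equation}\label{eq:bessel}
\E J_0(\omega z)=e^{-\omega^2/2}J_0(\omega x).
\end{equation}
Poisson's formula $J_1(r)/r=\frac2\pi\int_0^1\sqrt{1-w^2}\cos(rw)\,dw$ and an integration by parts give
\[
S(t):=\int_0^t\frac{J_1(r)}r\,dr=\frac2\pi\int_0^1\operatorname{Si}(tw)\frac{w\,dw}{\sqrt{1-w^2}}.
\]
On $(0,\infty)$, the sine integral $\operatorname{Si}$ lies in $(0,2)$ and tends to $\pi/2$. Thus $S>0$ there and $S(\infty)=1$. Also $|S'|\le S'(0)=1/2$. Consequently, for some absolute $c_S\in(0,1/2]$,
\begin{equation}\label{eq:S}
c_S\min\{t,1\}\le S(t)\le\min\{t/2,2\},\qquad t\ge0.
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:init}}
Fix an entry $\xi$ and an independent copy $\xi'$. Let $P$ be the law of $\xi+\tau g$. If $M^4\le\tau^4/2$, then
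\[
1+\chi^2(P\|P_0)=\E e^{\xi\xi'/\tau^2}\le\E e^{M^2\xi^2/(2\tau^4)}=\E e^{M\xi g/\tau^2}\le\E e^{M^4g^2/(2\tau^4)}=(1-M^4/\tau^4)^{-1/2}.
\]
So $\mathrm{KL}\le\log(1+\chi^2)\le M^4/\tau^4$, and fact d) gives $W_2^2(P,P_0)\le2M^4/\tau^2$. If $M^4>\tau^4/2$, the same bound follows from $W_2^2\le\E\xi^2\le M^2$. Coupling the pixels independently and applying~\eqref{eq:adm} proves~\eqref{eq:onecall}.

Integration by parts gives $\int_0^\infty(1-J_0(\omega x))\omega^{-2}d\omega=xS(\infty)=x$. With~\eqref{eq:bessel}, this yields $|\E h_1(z)-x|\le2/B=2\sqrt2\,\ell$. Since $|J_1|\le1$,
\[
|h_1'(z)|\le S(Bz)+\int_0^B\frac{e^{\omega^2/2}-1}{\omega}\,d\omega\le2+\tfrac12(e^{B^2/2}-1)\le2e^{B^2/2}=:M.
\]
The magnitude is a $1$-Lipschitz function of the two noise components, so fact c) applies to $\xi=h_1(z)-\E h_1(z)$. Here $M^2=4\sqrt{e\tau}$, and $\tau^{-1/2}\le\ell$. The right side of~\eqref{eq:onecall} is thus at most $\varepsilon+L(2\sqrt2+4\sqrt{2e})\ell\le\varepsilon+13L\ell$. Taking positive parts cannot increase the error.\hfill$\blacksquare$

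\subsection*{Proof of Proposition~\ref{prop:fid}}
Set $c_*=\Phi(-3)/6$, $B_0=c_S/4$ and $\theta=\min\{B_0/6,c_*/36\}$. Note that $B_0\le1/8<B$. For $d=|a-x|>0$, write $\F(a)-\F(x)=(1-q)(a-x)$.

\emph{Coarse branch.} The function $t\mapsto\Phi(\Gamma(x,t))$ is the continuous distribution function of $z+g$. Hence $\Gamma(x,z+g)$ is standard normal and $\F_c(x)\sim\mathcal N(x,\tau^2)$.

For fixed $t$, the sets defining $\Gamma(a,t)$ are translates of one convex subset of $\mathbb R^3$. By facts a) and b), $\Gamma(\cdot,t)$ is concave and $1$-Lipschitz on $\mathbb R$. It is even, so it is nonincreasing on $[0,\infty)$. Therefore $0\le q\le1$.

Since $\sqrt{(a+g_1)^2+g_2^2}\ge a+g_1$, we have $\Gamma(4,t)\le(t-4)/\sqrt2$. The function $\sqrt{g_1^2+g_2^2}+g_3$ is $\sqrt2$-Lipschitz, and it is at most $3$ with probability at least $(1-e^{-2})\Phi(1)>1/2$. Fact c) gives $\Gamma(0,t)\ge(t-3)/\sqrt2$ for $t\ge3$. For such $t$, the secant slope of $\Gamma(\cdot,t)$ on $[0,4]$ is below $-1/6$. By concavity, $q\ge1/6$ whenever $\max\{a,x\}\ge4$ and $g\ge3$. On this branch, then,
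\begin{equation}\label{eq:coarse}
\E(1-q)^2\le1-c_*\qquad\text{if }\max\{a,x\}\ge4.
\end{equation}

\emph{Fine branch.} We have $|h_2(z)-H(a)|\le2e^{B^2/2}/B_0\le3\tau/B_0$, so the second argument $r$ of $Q$ lies in $[-1/2,1/2]$. At $a=x$, it has mean zero over $z$ by~\eqref{eq:bessel}. Averaging the density $\varphi(t)(1+r\operatorname{sgn}t)$ over $z$ gives $\varphi$. Thus $\F_f(x)\sim\mathcal N(x,\tau^2)$, which completes the first assertion.

The quantile solves $\Phi(Q)-r\Phi(-|Q|)=U$. It is continuous and piecewise $C^1$ in $r$, with
\[
\partial_rQ=\frac{\Phi(-|Q|)}{\varphi(Q)(1+r\operatorname{sgn}Q)}\in[0,3].
\]
If $U\in[1/4,3/4]$, then $\Phi(-|Q|)\ge1/6$, so $|Q|<1$. The ratio $\Phi(-t)/\varphi(t)$ decreases in $t$ and exceeds $1/2$ at $t=1$. Hence $\partial_rQ\ge1/3$ for such $U$.

Next, $H'(t)=S(Bt)-S(B_0t)$. By~\eqref{eq:S}, $|H'|\le2$. On $[0,4]$ we have $\min\{Bt,1\}\ge t/4$, and so
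\[
H'(t)\ge c_S\min\{Bt,1\}-c_St/8\ge\tfrac12c_S\min\{Bt,1\}.
\]
The number $q$ is the average of $\theta H'\,\partial_rQ$ over the interval between $a$ and $x$. Thus $|q|\le6\theta\le1$. If $a,x\le4$, then $q\ge0$. In that case the average of $\min\{Bt,1\}$ over the interval is at least $\frac12\min\{Bd,1\}$, so $q\ge\frac{\theta c_S}{12}\min\{Bd,1\}$ with probability at least $1/2$.

\emph{Combination.} If $\max\{a,x\}\ge4$, then~\eqref{eq:coarse} gives
\[
\E(1-q)^2\le\tfrac12(1-c_*)+\tfrac12(1+6\theta)^2\le1-c_*/4.
\]
Otherwise, $\E(1-q)^2\le1-\frac{\theta c_S}{48}\min\{Bd,1\}$. Since $B=1/(\sqrt2\,\ell)$, both cases imply~\eqref{eq:contract}.\hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:key}}
\emph{A kernel.} Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $w$ be the Schwartz function with $\int w(v)e^{-i\omega v}dv=\chi(\omega)$. Put
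\[
\Omega=2/\ell,\qquad w_\Omega(v)=\Omega w(\Omega v),\qquad \eta(v)=w_\Omega(v)\chi(v/\tau).
\]
We claim that
\begin{equation}\label{eq:kernel}
|\eta''(v)|\le\frac{C\Omega^3}{(1+\Omega|v|)^4},\qquad
|(\varphi''-\eta*\varphi'')(y)|\le\frac{C}{\tau(1+y^4)}.
\end{equation}
The first bound follows from the product rule and $1/\tau\le1\le\Omega$. For the second, split the function into $\varphi''-w_\Omega*\varphi''$ and $(w_\Omega-\eta)*\varphi''$.

The first part has Fourier transform $-\omega^2e^{-\omega^2/2}(1-\chi(\omega/\Omega))$, which vanishes on $[-\Omega,\Omega]$. This transform and its fourth derivative have $L^1$ norms at most $Ce^{-\Omega^2/4}\le C/\tau$, so Fourier inversion gives the required bound. For the second part, the inequality $1+y^4\le8(1+v^4)(1+(y-v)^4)$ gives
\[
(1+y^4)\,|(w_\Omega-\eta)*\varphi''(y)|\le C\int_{|v|>\tau}(1+v^4)|w_\Omega(v)|\,dv\le C/\tau .
\]
This proves~\eqref{eq:kernel}.

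\emph{A signed measure.} Let $r=\min\{s,c_0\ell\}$ and $b=r\Omega$, so that $r\le b\le2c_0\le1/2$. Until $c_0$ is fixed, the constants $C$ do not depend on it. Define
\[
\mu=\tfrac12(\delta_r+\delta_{-r})-\delta_0,\qquad f=\mu*\eta,\qquad \nu=\mu-f(v)\,dv .
\]
The measure $\nu$ is even, has total mass zero, and is supported in $[-3\tau,3\tau]$. Let $p$ be the probability density on this interval proportional to $\Omega(1+\Omega|v|)^{-4}$. Its normalizing factor lies between absolute constants, and its second moment is at most $C/\Omega^2$.

For smooth $F$, we have $|\mu*F(y)|\le\frac{r^2}2\sup_{|t-y|\le r}|F''(t)|$. Applying this to $\eta$ and to $\varphi-\eta*\varphi$, we obtain from~\eqref{eq:kernel} that
\begin{equation}\label{eq:nu}
|f|\le Cb^2p,\qquad |\nu*\varphi(y)|\le\frac{Cr^2}{\tau(1+y^4)}.
\end{equation}

\emph{The pair when $s=r$.} Draw $(V,\Psi)$ as follows. With probability $(1-b^3)/2$, take $(0,-1)$. With probability $(1-b^3)/4$ each, take $(r,1)$ or $(-r,1)$. With probability $b^3$, draw $V$ from $p$ and take
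\[
\Psi=-\frac{1-b^3}{2b^3}\,\frac{f(V)}{p(V)},\qquad\text{so that }|\Psi|\le C/b.
\]
Set $X=|V|$. By construction, $\E[\Psi F(V)]=\frac{1-b^3}2\int F\,d\nu$ for continuous $F$. In particular, $\E\Psi=0$. Using~\eqref{eq:nu}, we get
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\Psi^2&\le1+Cb,\\
\Var X&\le\E(X-r/2)^2\le r^2/4+Cb^3/\Omega^2\le\tfrac{r^2}4(1+Cb),\\
\gamma&=\tfrac{1-b^3}2\Big(r-\int|v|f(v)\,dv\Big)\ge\tfrac r2(1-Cb).
\end{aligned}
\end{equation}
Let $p_Y$ be the density of $Y$ on $[0,\infty)$. Then
\[
m(y)p_Y(y)=\E\big[\Psi\,(\varphi(y-V)+\varphi(y+V))\big]=(1-b^3)\,(\nu*\varphi)(y).
\]
Since $\Pr\{X=0\}\ge1/8$, we have $p_Y\ge\varphi/4$. By~\eqref{eq:nu}, both terms in the parentheses of~\eqref{eq:leak} are at most $Cr^2/\tau$. Hence $\lambda\le Cr^2\le Crb$. For small $c_0$, it follows that $\gamma>\lambda$ and
\[
\frac{\sqrt{\Var X\;\E\Psi^2}}{\gamma-\lambda}\le1+Cb=1+2Cs/\ell .
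\]

\emph{The pair when $s>r=c_0\ell$.} Construct the same pair from $r$, and replace it by $(X,\Psi)=(s,0)$ with probability $1/2$. This halves $\gamma$ and $mp_Y$. It preserves $\E\Psi=0$ and $\Pr\{X=0\}\ge1/8$, so again $\lambda\le Crb$. For small $c_0$, \eqref{eq:moments} gives $\gamma-\lambda\ge r/8$, $\E\Psi^2\le2$ and $\Var X\le Cs^2$. The ratio above is now at most $Cs/(c_0\ell)$. Fixing $c_0$, and then a large $C_0$, proves the last two inequalities of~\eqref{eq:key} in both cases.

\emph{The conditional variance.} In both cases, $X$ has atoms of mass at least $1/8$ at $0$ and at $s$. The corresponding densities of $Y$ are $2\varphi(y)$ and $2\varphi(y)e^{-s^2/2}\cosh(sy)\ge2e^{-1/2}\varphi(y)$. Any estimate $t$ satisfies $t^2+(s-t)^2\ge s^2/2$. Therefore $\E\Var(X\mid Y)\ge e^{-1/2}s^2/16\ge s^2/32$.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm}: upper bound}
If $R=1$, return $\bz$, whose error is at most $\sqrt2$. Otherwise, let $\Delta_k=(\E\|\bx^k-\bx\|^2)^{1/2}$ and $c_2=3c_1/16$. If $L-1>c_2/4$, then $L\le(1+4/c_2)(L-1)$, and Proposition~\ref{prop:init} shows that $\bx^1$ suffices. Assume from now on that $L-1\le c_2/4$.

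Let $d$ be the absolute error of $\bx^k$ at a uniformly random pixel. Since $\E[d^2;\,d\ge\Delta_k/2]\ge\frac34\Delta_k^2$,
\[
\E\big[d^2\min\{d/\ell,1\}\big]\ge\tfrac38\Delta_k^2\min\{\Delta_k/\ell,1\}.
\]
Compare $\F(\bx^k)$ with $\F(\bx)$, using the same auxiliary variables. The vector $\F(\bx)$ has the law of $\bx+\tau\bg$. The auxiliary variables are independent of $(\bz,\bx^k)$, so~\eqref{eq:contract} applies conditionally on this pair. Minkowski's inequality and~\eqref{eq:adm} now give
\[
\Delta_{k+1}\le\varepsilon+L\Delta_k\big(1-2c_2\min\{\Delta_k/\ell,1\}\big)^{1/2}\le\Lambda(\Delta_k),\qquad
\Lambda(t):=\varepsilon+Lt-c_2t\min\{t/\ell,1\}.
\]
The function $\Lambda$ is increasing. Put $\Delta_*=\frac4{c_2}(\varepsilon+\sqrt{\varepsilon\ell}+(L-1)\ell)$. For $t\ge\Delta_*$, each of $\varepsilon$ and $(L-1)t$ is at most $\frac{c_2}4t\min\{t/\ell,1\}$. Hence
\begin{equation}\label{eq:descent}
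\Lambda(t)\le t-\tfrac{c_2}2\,t\min\{t/\ell,1\},\qquad t\ge\Delta_* .
\end{equation}
In particular, once $\Delta_k\le\Delta_*$, this remains so.

Suppose that $\Delta_K>\Delta_*$. Then $\Delta_1,\dots,\Delta_K$ all exceed $\Delta_*$ and decrease. Proposition~\ref{prop:init} gives $\Delta_1\le\Delta_1/2+14\ell$, so $\Delta_k\le28\ell$. By~\eqref{eq:descent}, $1/\Delta_{k+1}\ge1/\Delta_k+c_2/(56\ell)$ for $k<K$. As also $1/\Delta_1\ge c_2/(56\ell)$, we conclude in every case that $\Delta_K\le\max\{\Delta_*,56\ell/(c_2K)\}\le CR$.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm}: lower bound}
We build denoisers that release an image only when their input is correlated with its key. Throughout, $o(1)$ refers to $N\to\infty$ and is uniform over methods.

\emph{Gates.} For a value $s\le c_0$ to be chosen, take the pair of Proposition~\ref{prop:key} and put $G=1+C_0s/\ell$. Choose $\lambda<t_0<t_1<\gamma$ and $G'<G$ such that
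\begin{equation}\label{eq:slack}
\sqrt{\Var X\;\E\Psi^2}<G'(t_1-t_0).
\end{equation}
Let $\rho$ equal $0$ below $t_0$ and $1$ above $t_1$, and be linear in between.

Draw independent copies $(x_i,\psi_i)$ of $(X,\Psi)$. Write $\bar\bx=(\E X)\mathbf 1$, $\bv=\bx-\bar\bx$ and $\by=|\bx+\bn_1|$. We give $\by$ to the method and count $\bn_2$ as part of its internal randomness, so it can compute $\bz$.

For a block $I$ of pixels, let $\Pi_I\bu$ be the Euclidean projection of $\bu_I$ onto the closed convex set
\[
\mathcal K_I=\Big\{\bu\in\mathbb R^I:\ \frac1{|I|}\sum_{i\in I}e^{u_i^2/(10\tau)^2}\le2\Big\}.
\]
Every point of $\mathcal K_I$ satisfies $\|\bu\|_I\le10\tau$. Define the \emph{gate}
\[
\Theta_I(\bu)=\rho\big(\langle\Pi_I\bu,\bpsi\rangle_I\big).
\]
We will use a fixed number of blocks, each containing a positive limiting fraction of the pixels. Call $(\bx,\bpsi)$ \emph{typical} if, on each block, $\|\bv\|_I$, $\|\bpsi\|_I$ and $\langle\bx,\bpsi\rangle_I$ are within $N^{-1/4}$ of $\sqrt{\Var X}$, $\sqrt{\E\Psi^2}$ and $\gamma$. By Chebyshev's inequality, this has probability $1-o(1)$. The gates have three properties.

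\emph{(G1) Lipschitz bound.} Projections onto closed convex sets are nonexpansive. By~\eqref{eq:slack}, for typical draws, large $N$ and any blocks $I,J$,
\[
\|\bv\|_J\,|\Theta_I(\bu)-\Theta_I(\bu')|\le G'\|\bu-\bu'\|_I .
\]

\emph{(G2) Gaussian inputs open the gate.} Uniformly over typical draws and $0\le t\le\tau$, we have $\Theta_I(\bx+t\bg)=1$ with probability $1-o(1)$ over $\bg$. Indeed,
\[
e^{(x_i+tg_i)^2/(10\tau)^2}\le e^{0.18+0.02g_i^2},
\]
and the right side has mean $e^{0.18}/\sqrt{0.96}<2$. So $(\bx+t\bg)_I\in\mathcal K_I$ with probability $1-o(1)$. Its inner product with $\bpsi$ has mean $\gamma+o(1)$ and variance $O(1/N)$, and $\gamma>t_1$.

\emph{(G3) Other inputs leave it closed.} There are $\kappa>0$ and a set of values of $\by$, of probability $1-o(1)$, on which the following holds. If $\bu$ is conditionally independent of $\bpsi_I$ given $\by$, then
\begin{equation}\label{eq:closed}
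\Pr\{\Theta_I(\bu)\ne0\mid\by\}\le e^{-2\kappa N}.
\end{equation}
To prove this, note that $t\le y+e^{t^2-y^2/2}$ for all $t,y\ge0$. For $t>y$, this follows from $e^{t^2/2}\ge t$. Applying it with $t=|u_i|/(10\tau)$ gives
\[
\sup_{\bu\in\mathcal K_I}\langle\bu,m(\by)\rangle_I\le10\tau\Big(\langle\by,|m(\by)|\rangle_I+2\sup_{y\ge0}e^{-y^2/2}|m(y)|\Big).
\]
The right side tends to $\lambda$ in probability. With $\delta=(t_0-\lambda)/2$, it is at most $t_0-\delta$ with probability $1-o(1)$. Given $\by$ and $\bu$, the entries of $\bpsi_I$ are independent and bounded, with means $m(y_i)$. Hoeffding's inequality bounds the conditional probability of $\langle\Pi_I\bu,\bpsi-m(\by)\rangle_I>\delta$ by
\[
\exp\Big(-\frac{\delta^2|I|}{2(10\tau)^2\|\Psi\|_\infty^2}\Big).
\]
This proves~\eqref{eq:closed}.

\emph{Comparison with a simulated run.} Clipping the output to $[0,3\tau]^N$ cannot increase the error, so we may assume that the loss is bounded. Suppose that the real run agrees with a simulated run with probability $1-o(1)$. Suppose also that, given $\by$, the simulated output is independent of $\bx_J$ for some set $J$ of pixels. Its mean squared error at each pixel of $J$ is then at least $\E\Var(X\mid Y)$. Thus the real output satisfies
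\begin{equation}\label{eq:risk}
\E\big[\|\hat\bx-\bx\|^2;\ (\bx,\bpsi)\text{ typical}\big]\ge\frac{|J|}N\cdot\frac{s^2}{32}-o(1).
\end{equation}
Some fixed typical draw therefore has at least this mean squared error. We use this comparison twice, with $c_3=\min\{c_0,1/(2C_0)\}$.

\emph{First construction: one gate.} Let
\[
R_0=\min\big\{1,\max\{\varepsilon,\sqrt{\varepsilon\ell},(L-1)\ell\}\big\},\qquad s=c_3R_0,\qquad \beta=\min\{1,L/G\}.
\]
Use one block containing all pixels, and define
\begin{equation}\label{eq:first}
\D(\bu)=\bar\bx+\beta\,\Theta(\bu)\,\bv .
\end{equation}
For typical draws and large $N$, this map is $L$-Lipschitz by (G1). Its values lie in $[0,3\tau]^N$. By (G2), its Gaussian root-mean-square error is at most $(1-\beta)C_0s+o(1)$.

If the maximum in $R_0$ is $(L-1)\ell$, then $G\le L$ and $\beta=1$. Otherwise, $C_0s\le\frac12\max\{\varepsilon,\sqrt{\varepsilon\ell}\}$. Since $1-\beta\le\min\{1,C_0s/\ell\}$, we then have
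\[
(1-\beta)C_0s\le\min\{C_0s,(C_0s)^2/\ell\}\le\varepsilon/2 .
\]
In both cases, typical draws give admissible pairs for large $N$.

In the simulated run, answer every query by $\bar\bx$. Its queries and output depend only on $\by$ and the internal randomness. By (G3) and a union bound, all of its $K\le e^{\kappa N}$ queries leave the gate closed with probability $1-o(1)$. On this event, induction on the queries shows that the two runs agree. Now~\eqref{eq:risk}, with $J$ the set of all pixels, gives $\mathcal E\ge c_3R_0/6$ for large $N$.

\emph{Second construction: a chain of gates.} Fix $K$ and take $s=c_3\ell/K$, so that $G\le1+1/(2K)$. Partition the pixels into blocks $I_1,\dots,I_{2K}$ whose limiting fractions are proportional to $G^{-2j}$. Define
\begin{equation}
\D(\bu)_{I_1}=\bx_{I_1},\qquad
\D(\bu)_{I_{j+1}}=\bar\bx_{I_{j+1}}+\Theta_{I_j}(\bu)\,\bv_{I_{j+1}}\quad(1\le j<2K).
\end{equation}
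For large $N$, we have $(G')^2|I_{j+1}|\le|I_j|$. For typical draws, (G1) then gives
\[
\|\D(\bu)-\D(\bu')\|^2\le\sum_{j<2K}\frac{|I_{j+1}|}N(G')^2\|\bu-\bu'\|_{I_j}^2\le\|\bu-\bu'\|^2 .
\]
By (G2), the Gaussian error is $o(1)$. So typical draws give admissible pairs for large $N$.

In the simulated run, answer the $k$th query by the value of $\D$ on $I_1,\dots,I_k$ and by $\bar\bx$ elsewhere. By induction, the $k$th query depends only on $\by$, the internal randomness, and the pairs $(x_i,\psi_i)$ in the first $k-1$ blocks. By (G3), with probability $1-o(1)$, for every $k\le K$ this query leaves all gates $\Theta_{I_j}$ with $j\ge k$ closed. On this event all simulated answers are correct, and the two runs agree.

Given $\by$, the simulated output is independent of the pixels in the last $K$ blocks. These blocks have limiting fraction $1/(1+G^{2K})\ge1/(1+e)>1/4$. By~\eqref{eq:risk}, $\mathcal E\ge c_3\ell/(12K)$ for large $N$.

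\emph{Combination.} We have $R\le4\max\{R_0,\ell/K\}$. The second construction is needed only for the finitely many $K<\ell/R_0$, so one $N_0$ serves for all $K$. With $\kappa$ from the first construction, we obtain $\mathcal E\ge c_3R/48$.\hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:class}}
Keep $s,\beta,t_0,t_1$ from the first construction. Draw $\lceil e^{\kappa N}\rceil$ independent copies $(\bx^j,\bpsi^j)$, with centered images $\bv^j$ and gates $\Theta^j$. Replace~\eqref{eq:first} by
\[
\D(\bu)=\bar\bx+\beta\sum_j\Theta^j(\bu)\,\bv^j .
\]
Fix an integer $n>(\E\Psi^2+1)(10\tau/t_0)^2$, then a sufficiently small $\delta\in(0,1/(2n))$, and then a sufficiently small $\kappa$. Now call a draw typical if all products $\langle\bv^j,\bv^k\rangle$, $\langle\bpsi^j,\bpsi^k\rangle$ and $\langle\bx^j,\bpsi^k\rangle$ are within $\delta$ of their means. These means vanish for $j\ne k$. By Hoeffding's inequality and a union bound, a draw is typical with probability $1-o(1)$. Distinct images of a typical draw have squared distance at least $2\Var X-4\delta\ge s^2/32$.

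For a typical draw, Gershgorin's theorem shows that the Gram matrix of at most $2n$ keys has norm at most $\E\Psi^2+2n\delta$. For centered images, the corresponding bound is $\Var X+2n\delta$. If $n$ gates were nonzero at some $\bu$, summing over them would give
\[
nt_0^2\le\sum_j\langle\Pi\bu,\bpsi^j\rangle^2\le(\E\Psi^2+1)(10\tau)^2,
\]
which contradicts the choice of $n$. So $\|\D(\bu)\|$ is bounded independently of $\bu$ and $N$, and $\D(\bu)-\D(\bu')$ has fewer than $2n$ nonzero terms. By the two Gram bounds, the Lipschitz constant of $\D$ is at most
\[
\frac{\beta\sqrt{(\Var X+2n\delta)(\E\Psi^2+2n\delta)}}{t_1-t_0}.
\]
By~\eqref{eq:slack}, this is at most $\beta G\le L$ for small $\delta$.

For small $\kappa$, the Gaussian tail bound gives $\max_k\tau|\langle\bg,\bpsi^k\rangle|\le\delta$ with probability $1-o(1)$. As in (G2), the projection fixes $\bx^j+t\bg$ with probability $1-o(1)$, uniformly in $j$ and $0\le t\le\tau$. If $2\delta<\min\{t_0,\gamma-t_1\}$, then at this input gate $j$ equals $1$ and all other gates vanish. The Gaussian error is therefore at most $\varepsilon/2+\sqrt\delta+o(1)\le\varepsilon$. Hence $\D$ is admissible with every $\bx^j$.

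When the true image is $\bx^j$, simulate the method with the $j$th term of $\D$ deleted. The remaining terms are independent of $(\bx^j,\bpsi^j)$ and of the noise. So (G3) and~\eqref{eq:risk} apply as in the first construction. Averaging over $j$ gives one typical draw with average mean squared error at least $s^2/32-o(1)$. Since $s=c_3R_0\ge c_3R_\infty/3$, the proof is complete.\hfill$\blacksquare$

\end{document}
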